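# Iterated integrals of Heavisides and their exceptional sets

Claude

*Autonomous unpublished manuscript*

**Key words** Perceptron, Heaviside function, plane wave, iterated integral, dual Radon transform, Besicovitch set, Hausdorff dimension

**MSC (2020)** Primary: 26B40, 44A12; Secondary: 28A78, 41A30, 68T07

An integral combination of Heaviside plane waves can be read as an iterated Lebesgue integral, first over the bias and then over the direction. For $d\ge2$, every real-valued measurable function on $\mathbb R^d$ is shown to have such a representation almost everywhere. Smoothness governs only the size of the exceptional set. For a continuous function with $s\ge (d-1)/2$ derivatives locally in $L^2$, this set can be made empty if $s>d/2$, and of Hausdorff dimension at most $d-2s$ otherwise. The bound cannot be lowered, even in the Hölder classes $C^s$. When $s$ passes below $(d-1)/2$, the least dimension for a Baire-typical function in $C^s$ jumps from $1$ to more than $d-1/3$. Its exact value for $0<s<(d-1)/2$ is left open.

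## 1 Introduction

A network whose hidden layer is a continuum of Heaviside perceptrons computes a function of the form

$$f(x)=\int_{S^{d-1}\times\mathbb R}w(e,b)\,\vartheta(e\cdot x+b)\,de\,db. \tag{1.1}$$

Kainen, Kůrková and Vogt [13], extending [4] and [12], obtained such a formula when $f$ has $d+1$ continuous derivatives ($d+2$ if $d$ is even) with suitable decay. Their proof involves two separate integrations. A Green's function is expanded in plane waves, each plane wave is expanded in Heavisides, and Fubini's Theorem then merges the integrals.

We ask which functions can be represented, and at which points, if the integrations are kept apart:

$$f(x)=\int_{S^{d-1}}\left(\int_{\mathbb R}w(e,b)\,\vartheta(e\cdot x+b)\,db\right)de. \tag{1.2}$$

Both integrals are to be Lebesgue integrals, with no principal value or summability method.

Later work has reduced the smoothness needed for absolute convergence of the double integral. Mao, Siegel and Xu [18] showed that, on a ball, $(d+1)/2$ derivatives in $L^2$ give a representation by a finite measure, and that this exponent is sharp in the sense of metric entropy. For rectified units and other smoothness scales see [20], [9] and [16]. Ridgelet and Radon inversion formulas [3], [17], [23] reach rougher functions, but they assume integrability and recover the function as a limit of regularized integrals. The formula of Irie and Miyake [11] converges absolutely when $\hat f$ is integrable, but it requires an integrable activation function.

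We prove that for $d\ge2$ formula (1.2) holds almost everywhere with no hypothesis on $f$ beyond measurability. The critical Hölder exponent for validity at every point is $d/2$. For validity outside a set of Hausdorff dimension $\alpha$, it is

$$\frac{d-\min\{\alpha,1\}}{2}\qquad\text{when } 0\le\alpha\le d-\tfrac13 .$$

No decay is assumed, and the negative results apply to every choice of weight.

The almost everywhere theorem resembles Menshov's theorem on trigonometric series [2, Ch. XV], although there the convergence cannot in general be absolute. Its closest geometric antecedents are Davies' covering theorem [7] and Falconer's prescribed projection theorem [8], which concern sets (see also [5]). Our proof uses a Besicovitch construction of the kind found in Sawyer [22] and Keich [15]. The upper bound for the dimension adapts Kaufman's projection argument [14]. The lower bounds use Córdoba's $L^2$ method [6], Maurey's sampling lemma [1], and a counting argument in the manner of Vitushkin [24].

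Section 2 fixes notation, and Section 3 collects facts about the Radon transform. The theorems are stated in Section 4. Section 5 explains why $d=1$ is excluded. Lemmas are in Section 6 and the main proofs in Section 7. Section 8 treats other activation functions, and Section 9 lists what remains open.

## 2 Heaviside networks and plane waves

Let $\vartheta$ be the characteristic function of $[0,\infty)$. We write $B(x,r)$ for an open ball, $B_r=B(0,r)$, $|A|$ for Lebesgue measure, and $\dim A$ for Hausdorff dimension, with $\dim\emptyset=0$. Constants $C,c>0$ depend only on $d$ and on fixed exponents. Except in Section 5, $d\ge2$.

A *weight* is a Borel function $w:S^{d-1}\times\mathbb R\to\mathbb R$ such that each $w(e,\cdot)$ is integrable on every half-line $[a,\infty)$. Its *profile*

$$g(e,t)=\int_{\mathbb R}w(e,b)\,\vartheta(t+b)\,db$$

is continuous in $t$. For a Borel function $g$ put

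$$R^*g(x)=\int_{S^{d-1}}g(e,e\cdot x)\,de .$$

The weight *represents $f$ at $x$* if its profile satisfies $R^*|g|(x)<\infty$ and $R^*g(x)=f(x)$. The remaining points form the *exceptional set* $E(f,w)$.

Suppose that $g$ is Borel and that each $g(e,\cdot)$ is smooth and vanishes near $-\infty$. Then $g$ is the profile of $w(e,b)=\partial_tg(e,-b)$. The vanishing can always be arranged. Fix a smooth $\zeta:\mathbb R\to[0,1]$ with $\zeta(t)+\zeta(-t)=1$ and $\zeta=0$ on $(-\infty,-1]$, and replace $g$ by

$$\zeta(t)\,\bigl(g(e,t)+g(-e,-t)\bigr). \tag{2.1}$$

The substitution $e\mapsto-e$ shows that this does not increase $R^*|g|$, and preserves $R^*g$ wherever $R^*|g|$ is finite.

For $s\ge0$, $H^s$ is the $L^2$-Sobolev space. By $C^s$ we mean the Banach space of real functions on $\mathbb R^d$ with bounded continuous derivatives up to order $\lfloor s\rfloor$. If $s$ is not an integer, those of top order must also be uniformly Hölder of order $s-\lfloor s\rfloor$. We have $C^s\subset H^{s'}_{\rm loc}$ for $s'<s$, and for $s'=s$ if $s$ is an integer. For $N\ge1$, interpolation gives

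$$\|\nabla^jh\|_\infty\le AN^j\quad(0\le j\le s+1)\qquad\Longrightarrow\qquad\|h\|_{C^s}\le CAN^s. \tag{2.2}$$

A property holds for the *typical* $f\in C^s$ if it fails only on a set of first category.

## 3 The Radon transform and slabs

We use the letter $H$ both for a pair $(e,t)$ and for the hyperplane $\{x:e\cdot x=t\}$. The Radon transform $R\phi(H)$ is the integral of $\phi$ over $H$. For nonnegative Borel functions,

$$\int_{\mathbb R^d}\phi\,R^*g\,dx=\int_{S^{d-1}\times\mathbb R}g\,R\phi\,de\,dt. \tag{3.1}$$

The identity extends to complex-valued functions when it is finite for their absolute values.

If $h\in C_c^\infty(\mathbb R^d)$ is real, Fourier inversion in polar coordinates gives $h=R^*g_h$, where

$$g_h(e,t)=\frac1{2(2\pi)^d}\int_{\mathbb R}|\tau|^{d-1}\hat h(\tau e)\exp(i\tau t)\,d\tau \tag{3.2}$$

is real and smooth. We also use Hertle's theorem [10]: *$R^*$ maps $C^\infty(S^{d-1}\times\mathbb R)$ onto $C^\infty(\mathbb R^d)$.*

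A *slab* with normal $e$ is a set $\{x:e\cdot x\in I\}$, where $I$ is a bounded interval. "Area" means $(d-1)$-dimensional measure, and $a_0$ is the area of the unit ball of $\mathbb R^{d-1}$. On $\Pi=S^{d-1}\times[-1,1]$ we use the pseudometric

$$\Delta(H,H')=\min_\pm\|(e,t)\pm(e',t')\|.$$

For each $j$ fix a $2^{-j}$-net $\Pi_j\subset\Pi$ with at most $C2^{jd}$ points. Put $S(H,\delta)=\{x\in B_5:|e\cdot x-t|\le\delta\}$. For $H,H'\in\Pi$ at distance $\Delta$ and $\delta\ge0$,

$$S(H,\delta)\subset S(H',\delta+6\Delta). \tag{3.3}$$

For $0<\delta\le1$ we also have

$$\operatorname{area}\bigl(H\cap S(H',\delta)\bigr)\le\frac{C\delta}{\delta+\Delta},\qquad |S(H,\delta)\cap S(H',\delta)|\le\frac{C\delta^2}{\delta+\Delta}. \tag{3.4}$$

Indeed, write the points of $H$ as $te+z$ with $z\perp e$. Then $e'\cdot x-t'$ is an affine function of $z$ whose coefficient vector has norm at least $c\Delta$. This gives the first bound, and integration in the direction $e$ gives the second.

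Finally, let $j\ge1$, and suppose that a measure $\lambda$ on $\Pi$ gives mass at most $Ar$ to every ball of radius $r\ge2^{-j}$. Summing over dyadic shells, we obtain

$$\int_\Pi\frac{d\lambda(H)}{2^{-j}+\Delta(H,H')}\le CAj. \tag{3.5}$$

## 4 The Representation Theorems

**Theorem 4.1** *Let $d\ge2$ and let $f:\mathbb R^d\to\mathbb R$ be Lebesgue measurable. Then there is a weight $w$ with $|E(f,w)|=0$. Given $e_0\in S^{d-1}$, the weight can be chosen to be $C^\infty$ for $e\ne e_0$ and to vanish for $e$ outside any prescribed neighborhood of $e_0$.*

**Theorem 4.2** *Let $d\ge2$ and $s\ge(d-1)/2$, and let $f\in H^s_{\rm loc}(\mathbb R^d)$ be real-valued and continuous. Then there is a weight $w$ such that $E(f,w)=\emptyset$ if $s>d/2$, and $\dim E(f,w)\le d-2s$ otherwise.*

The next theorem limits what any weight can achieve.

**Theorem 4.3** *Let $d\ge2$ and $0\le s<d/2$. For the typical $f\in C^s$, every weight $w$ satisfies*

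$$\dim E(f,w)\ \ge\ \begin{cases}d-2s&\text{if } s\ge(d-1)/2,\\[1ex] d-\dfrac{s}{d+s}&\text{if } s<(d-1)/2.\end{cases} \tag{4.1}$$

In particular, for the typical bounded continuous function the null set in Theorem 4.1 must have dimension $d$. In $\mathbb R^3$, every continuously differentiable function is represented outside a set of dimension at most $1$, whereas for $s<1$ the typical member of $C^s$ requires dimension greater than $11/4$.

**Corollary 4.4** *Let $d\ge2$, $0\le\alpha\le d-\frac13$ and $s_\alpha=(d-\min\{\alpha,1\})/2$. If $s>s_\alpha$, every $f\in C^s$ has a weight with $\dim E(f,w)\le\alpha$. If $0\le s<s_\alpha$, the typical $f\in C^s$ has none.*

Proof. The first assertion is Theorem 4.2 with exponent $s_\alpha$. The second follows from (4.1), since $s/(d+s)<1/3$ when $s<(d-1)/2$. □

## 5 The one-dimensional case

On the line the outer integral in (1.2) is a sum of two terms, and nothing is gained by iterating.

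**Proposition 5.1** *A function $f:\mathbb R\to\mathbb R$ is represented almost everywhere by some weight if and only if it agrees almost everywhere with a locally absolutely continuous function.*

Proof. Here $R^*g(x)=g(1,x)+g(-1,-x)$, and profiles are locally absolutely continuous. Conversely, if $f$ is locally absolutely continuous, then $g(\pm1,t)=\zeta(t)f(\pm t)$ is a profile with $R^*g=f$. □

## 6 Preliminary lemmas

The first two lemmas serve Theorem 4.1, and the other three serve Theorem 4.3. For $\sigma\in\{0,1\}^n$ and $z\in\mathbb R$ put

$$\ell_\sigma(z)=\sum_{k=1}^n\sigma_k2^{-k}\Bigl(1-\frac{nz}k\Bigr),\qquad I_\sigma(z)=[\ell_\sigma(z),\,\ell_\sigma(z)+2^{-n}).$$

**Lemma 6.1** *For $z\le0$ the $2^n$ intervals $I_\sigma(z)$ are disjoint. For $0<z<1$ their union has length at most $3/(nz)+2^{\lceil nz\rceil-n}$.*

Proof. Let $c_k=1-nz/k$. For $z\le0$ we have $c_1\ge\dots\ge c_n\ge1$. If $\sigma$ and $\sigma'$ first differ in place $k$, then

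$$|\ell_\sigma(z)-\ell_{\sigma'}(z)|\ge c_k\Bigl(2^{-k}-\sum_{j=k+1}^n2^{-j}\Bigr)\ge2^{-n}.$$

For $0<z<1$ take $k=\lceil nz\rceil$. If $j>k$, then $0\le c_j\le(j-k+1)/(nz)$, so $\sum_{j>k}2^{-j}c_j\le3\cdot2^{-k}/(nz)$. The intervals with given $\sigma_1,\dots,\sigma_k$ therefore lie in one interval of length $3\cdot2^{-k}/(nz)+2^{-n}$. There are $2^k$ such groups. □

**Lemma 6.2** *Let $B$ be a ball and let $U\subset S^{d-1}$ be open and nonempty. Every measurable function $B\to[0,\infty)$ is a limit in measure of functions $R^*g$ with $0\le g\in C_c^\infty(U\times\mathbb R)$.*

Proof. The limits form a convex cone $\mathcal C$ that is closed under convergence in measure. Smoothing in $e$ and $t$ shows that $\mathcal C$ contains $1_S$ for each slab $S$ with normal in $U$. Riemann sums show that these functions generate $\mathcal C$ as a closed convex cone.

It suffices to prove that $1_{S\cap P}\in\mathcal C$ for every such slab $S$ and every half-space $P$. For then multiplication by $1_P$ maps $\mathcal C$ into itself. Since $1\in\mathcal C$, the cone contains the characteristic function of every cube, and hence every nonnegative measurable function.

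Write $S=\{y\in I\}$, where $y=e\cdot x$ and $|I|>0$. Write $P=\{z\le0\}$, where $z$ is an affine function of $x$, scaled so that $z<1$ on $B$. Let $\delta=n^{-2}$ and $m=\lceil n^{5/2}\rceil$. Take $Y_1,\dots,Y_m$ independent and uniformly distributed on $I$, and set

$$u_n(x)=\frac{|I|}{m\delta}\sum_{j=1}^m\ \sum_{\sigma}1_{I_\sigma(z)}\Bigl(\frac{y-Y_j}\delta\Bigr).$$

Because $|\delta\ell_\sigma'|\le1/n$, each term is, for large $n$, the characteristic function of a slab with normal in $U$. Thus $u_n\in\mathcal C$. On $B$ the $j$-th inner sum vanishes unless $|y-Y_j|=O(1/n)$. Almost every $x\in B$ falls into one of three cases.

(a) If $y\notin\overline I$, then $u_n(x)=0$ for large $n$.

(b) If $y$ is interior to $I$ and $z<0$, then for large $n$ the inner sums are independent Bernoulli variables with mean $\delta/|I|$, by Lemma 6.1. So $u_n(x)$ has mean $1$ and variance at most $|I|/(m\delta)\to0$.

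(c) If $0<z<1$, the probability that $u_n(x)\ne0$ is at most $m\delta|I|^{-1}\bigl(3/(nz)+2^{\lceil nz\rceil-n}\bigr)\to0$.

By dominated convergence, the expectation of $\int_B\min\{1,|u_n-1_{S\cap P}|\}$ tends to $0$. Hence $1_{S\cap P}\in\mathcal C$. □

For $0<\alpha<d$, $0<\eta<1$ and $M\ge1$, let $X(\alpha,\eta,M)$ be the set of functions $f$ for which there exist a Borel function $g$ and countably many open balls $A_i$, of radii $r_i$, with the following properties:

- $R^*|g|<\infty$ and $R^*g=f$ almost everywhere on $B_4$;
- $\sum r_i^\alpha\le\eta$;
- $R^*|g|\le M$ almost everywhere on $K=B_4\setminus\bigcup A_i$.

By (3.1), the last condition implies that for every Borel set $A$,

$$\int|g(H)|\operatorname{area}(H\cap K\cap A)\,de\,dt\le M|A|. \tag{6.1}$$

**Lemma 6.3** *If $\dim E(f,w)<\alpha<d$ and $0<\eta<1$, then $x\mapsto f(x_0+\rho x)$ belongs to $X(\alpha,\eta,M)$ for some rational point $x_0$, rational $\rho>0$ and integer $M$.*

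Proof. Let $g$ be the profile of $w$. It is continuous in $t$, so $R^*|g|$ is lower semicontinuous by Fatou's Lemma.

Cover $E(f,w)$ by open balls $A_i$ with $\sum r_i^\alpha<1$ so small that $K_0=\overline{B_1}\setminus\bigcup A_i$ has positive measure. Let $K_1$ be the support of Lebesgue measure restricted to $K_0$, so that $|K_0\setminus K_1|=0$. The closed sets $\{R^*|g|\le M\}$ cover $K_1$. By Baire's Theorem there are an integer $M$ and an open set $O$ meeting $K_1$ such that $R^*|g|\le M$ on $K_1\cap O$. Choose a compact set $L\subset K_1\cap O\cap B_1$ of positive measure.

Let $\Sigma_r(x)$ be the sum of $\min\{1,r_i/r\}^\alpha$ over those $A_i$ that meet $B(x,r)$. Since $L$ misses every $A_i$,

$$\int_L\Sigma_r\le C\sum_{r_i\le r}r_i^\alpha r^{d-\alpha}+C\sum_{r_i>r}r_i^{d-1}r .$$

Each term is at most $r_i^\alpha$, and dominated convergence shows that the right side tends to $0$ with $r$. So there are $r>0$ and $x\in L$ with $B(x,r)\subset O\cap B_1$ and $\Sigma_r(x)<8^{-\alpha}\eta$. The balls that meet $B(x,r)$ then satisfy $\sum r_i^\alpha\le\eta(r/8)^\alpha$.

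Choose rational $x_0$ and $\rho\ge r/8$ with $B(x_0,4\rho)\subset B(x,r)$. Rescale these balls and use the function $g(e,e\cdot x_0+\rho t)$. □

Next write $x=(x_1,x',x_d)$, where $x'\in\mathbb R^{d-2}$ is absent if $d=2$. Fix a nonzero real $\chi\in C_c^\infty(B_2\cap\{x_d>1\})$. For $0\le y\le1$ and $N\ge1$ put

$$p_y=(y,0,\dots,0),\qquad \Psi_y(x)=\frac{x_1-y}{x_d}+\frac{\|x'\|^2}{x_d^2},\qquad \phi_y=\chi\exp(iN\Psi_y).$$

The level sets of $\Psi_y$ are cones with vertex $p_y$. As a result, $R\phi_y$ is concentrated on hyperplanes passing near that point.

**Lemma 6.4** *For all $y\in[0,1]$, $N\ge1$ and $H$,*

$$|R\phi_y(H)|\le CN^{-(d-2)/2}\bigl(1+N\operatorname{dist}(p_y,H)\bigr)^{-2}.$$

Proof. We may assume that $H=(e,t)$ meets $B_2$. On the support of $\chi$ we have $\partial_1\Psi_y\ge1/2$. Suppose that the first coordinate $e_1$ of $e$ satisfies $|e_1|\le c_0$, with $c_0$ small. Then $\Psi_y$ has derivative at least $1/4$ along the projection of the first coordinate vector onto $e^\perp$. Repeated integration by parts gives $R\phi_y(H)=O(N^{-k})$ for every $k$, which suffices.

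If $|e_1|>c_0$, write $H$ as $x_1=y+a+v\cdot x'+a'x_d$. The coefficients are bounded, and $|a|\ge\operatorname{dist}(p_y,H)$. In the coordinates $z=1/x_d$, $u=x'/x_d$ on $H$,

$$R\phi_y(H)=\iint A(z,u)\exp\bigl(iN(a'+az+v\cdot u+\|u\|^2)\bigr)\,du\,dz .$$

The amplitudes $A$ have a common compact support and uniformly bounded derivatives of each order. If $N|a|>1$, two integrations by parts in $z$ give the factor $(Na)^{-2}$. For any $A_1\in C_c^\infty(\mathbb R^{d-2})$, Fresnel's formula gives

$$\Bigl|\int A_1(u)\exp\bigl(iN(v\cdot u+\|u\|^2)\bigr)du\Bigr|\le CN^{-(d-2)/2}\|\widehat{A_1}\|_1 .$$

Applied to $A(z,\cdot)$ or $\partial_z^2A(z,\cdot)$, this supplies the other factor. □

When $\alpha>d-1$, entire hyperplanes may miss $K$, and (6.1) gives no information about $g$ on them. The last lemma confines such hyperplanes to a few thin slabs.

**Lemma 6.5** *Let $0<\kappa<1$, $j_0\ge3$ and $f\in X(d-\kappa,2^{-dj_0},M)$. There are a signed measure $\mu$ on $\Pi$ of total variation at most $CM$, a function $F\in L^1(B_1)$, and sets $U_j$ $(j\ge j_0)$ such that:*

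*(i) $\int F\phi=\int R\phi\,d\mu$ for continuous $\phi$ supported in $B_1$;*

*(ii) $U_j$ is a union of at most $Cj^52^{j(1-\kappa)}$ sets $S(H,7\cdot2^{-j})$ with $H\in\Pi_j$;*

*(iii) $F=f$ almost everywhere on $B_1\setminus\bigcup U_j$, and $\int_{B_1\cap U_j}|F|\le CMj^62^{-j\kappa}$.*

*The constants do not depend on $j_0$.*

Proof. Let $V_j$ be the union of the balls $A_i$ with $2^{-j-1}<r_i\le2^{-j}$. It is empty for $j<j_0$, and its closed $2^{-j}$-neighborhood $W_j$ has measure at most $C2^{-j\kappa}$. Call $H\in\Pi$ *$j$-bad* if

$$\operatorname{area}(H\cap B_4\cap V_j)\ge a_0/j^2,$$

and *good* if it is $j$-bad for no $j\ge j_0$. Since $\operatorname{area}(H\cap B_4)\ge3a_0$, a good hyperplane satisfies $\operatorname{area}(H\cap K)\ge a_0$.

**The bad hyperplanes.** Fix $j$ and put $\delta=2^{-j}$. Let $\mathcal A$ be a maximal set of $j$-bad hyperplanes having at most $r/\delta$ members in every closed ball of radius $r\ge\delta$. It is finite, say with $n$ members. Each member satisfies $|S(H,\delta)\cap W_j|\ge2a_0\delta/j^2$. By the Cauchy–Schwarz inequality, (3.4) and (3.5),

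$$\frac{2a_0\delta n}{j^2}\le|W_j|^{1/2}\Bigl\|\sum_{H\in\mathcal A}1_{S(H,\delta)}\Bigr\|_2\le C\bigl(2^{-j\kappa}j\,\delta n\bigr)^{1/2}.$$

Thus $\delta n\le Cj^52^{-j\kappa}$.

By maximality, a $j$-bad hyperplane outside $\mathcal A$ lies in a ball of radius $r\ge\delta$ containing more than $r/\delta-1$ members of $\mathcal A$. That ball contains at least one member, and hence at least $r/(2\delta)$ members. For a hyperplane in $\mathcal A$, the ball of radius $\delta$ about it has the same property. The Vitali covering lemma selects disjoint balls from this family whose fivefold enlargements cover all $j$-bad hyperplanes. Their radii have sum at most $2\delta n$.

By (3.3), the hyperplanes in one enlarged ball meet $B_1$ inside a set $S(H',30r)$. The part of this set in $B_1$ is covered by $Cr/\delta$ parallel sets $S(H'',\delta)$ with $H''\in\Pi$. Each of these lies in some $S(H,7\delta)$ with $H\in\Pi_j$. We obtain a set $U_j$ as in (ii) that contains $H\cap B_1$ for every $j$-bad $H$.

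**The good hyperplanes.** Let $g_0$ equal $g$ on good hyperplanes and $0$ elsewhere. Put $d\mu=g_0\,de\,dt$ and $F=R^*g_0$. Taking $A=S(H',6r)$ in (6.1) shows that $|\mu|$ gives mass at most $CMr$ to the ball of radius $r$ about $H'$. In particular $\mu$ has total variation at most $CM$, and (3.1) gives (i).

Every hyperplane through a point of $B_1\setminus\bigcup U_j$ is good, so $F=f$ almost everywhere there. Finally, (3.1), (3.4) and (3.5) give

$$\int_{B_1\cap S(H',7\cdot2^{-j})}|F|\le CMj2^{-j}.$$

Summing over the sets in (ii) completes the proof of (iii). □

## 7 Proof of the Representation Theorems

### 7.1 Measurable functions

Proof of Theorem 4.1. In the prescribed neighborhood choose disjoint open caps $U_1,U_2,\dots$ that converge to $e_0$ and do not contain it. Put $f_0=f$. Given $f_{k-1}$, apply Lemma 6.2 to its positive and negative parts. We obtain nonnegative $g_k^\pm\in C_c^\infty(U_k\times\mathbb R)$ and a set $Z_k$ with $|Z_k|<2^{-k}$ such that

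$$|R^*g_k^\pm-f_{k-1}^\pm|<2^{-k}\quad\text{on }B_k\setminus Z_k.$$

Let $g_k=g_k^+-g_k^-$ and $f_k=f_{k-1}-R^*g_k$. On $B_k\setminus Z_k$,

$$|f_k|<2^{1-k},\qquad R^*|g_k|\le|f_{k-1}|+2^{1-k}.$$

Almost every $x$ lies in $B_k\setminus Z_k$ for all large $k$, by the Borel–Cantelli Lemma. At such a point, $\sum R^*|g_k|(x)<\infty$ and $\sum R^*g_k(x)=f(x)$.

The sum $g=\sum g_k$ has at most one nonzero term for each $e$, and is locally finite away from $e_0$. It is therefore the profile of a weight with the stated properties. □

### 7.2 Smooth functions

Proof of Theorem 4.2. Put $\beta=s-(d-1)/2$. Decreasing $s$ if necessary, while keeping it above $d/2$, we may assume $0\le\beta<1$. A locally finite partition of unity, followed by mollification of each piece at rapidly decreasing scales, gives

$$f=f_0+\sum_{k\ge1}h_k,\qquad f_0\in C^\infty,\quad h_k\in C_c^\infty,\quad \sum_k\bigl(\|h_k\|_{H^s}+\|h_k\|_\infty\bigr)<\infty .$$

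Let $g_k=g_{h_k}$ be as in (3.2), and let $E_0$ be the Borel set on which $\sum R^*|g_k|=\infty$.

**The size of $E_0$.** By Plancherel's Theorem and polar coordinates,

$$\int_{S^{d-1}}\|g_k(e,\cdot)\|_{H^\beta}^2\,de\le C\|h_k\|_{H^s}^2 .$$

The same bound holds for $|g_k|$. For $0<\beta<1$ this follows from the description of the $H^\beta$ norm by first differences.

Let $\nu\in H^{-s}$ be a compactly supported probability measure, and let $\nu_e$ be its image under $x\mapsto e\cdot x$. Then

$$\int_{S^{d-1}}\|\nu_e\|_{H^{-\beta}}^2\,de=C\int_{\mathbb R^d}\frac{|\hat\nu(\xi)|^2\,d\xi}{(1+\|\xi\|^2)^\beta\|\xi\|^{d-1}}<\infty .$$

Duality and the Cauchy–Schwarz inequality yield

$$\int R^*|g_k|\,d\nu=\int_{S^{d-1}}\int|g_k(e,t)|\,d\nu_e(t)\,de\le C_\nu\|h_k\|_{H^s}.$$

Hence $\nu(E_0)=0$. If $s>d/2$, point masses belong to $H^{-s}$, and so $E_0$ is empty.

Otherwise we use Frostman's theorem [19, Chs. 2–3]: a Borel set of dimension greater than $\gamma>0$ carries a compactly supported probability measure with $\int|\hat\nu(\xi)|^2\|\xi\|^{\gamma-d}d\xi<\infty$. For $\gamma>d-2s$ this measure lies in $H^{-s}$. It follows that $\dim E_0\le d-2s$.

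**Constructing the weight.** The sum $\sum g_k$ need not be absolutely continuous in $t$, so we move its terms onto small sets of directions. Partition the sphere into finitely many Borel pieces of small diameter. In each piece choose a subset of relative measure $2^{-k}$, and let $\rho_k(e)$ equal $2^k$ on these subsets and $0$ elsewhere.

For $x\in B_k$, consider $|g_k(e,e\cdot x)|$ and the $x$-derivatives of $g_k(e,e\cdot x)$ of order at most $k$. These functions of $e$ are equicontinuous. A sufficiently fine partition therefore gives

$$\|R^*(\rho_kg_k)-h_k\|_{C^k(B_k)}\le2^{-k},\qquad R^*|\rho_kg_k|\le R^*|g_k|+2^{-k}\ \text{ on }B_k .$$

The directions at which infinitely many $\rho_k$ are nonzero form a null set. Redefine every $\rho_k$ to be zero there.

The function $f_0+\sum_k\bigl(h_k-R^*(\rho_kg_k)\bigr)$ is smooth. By Hertle's theorem it equals $R^*g_0$ for a smooth real $g_0$. Put $g=g_0+\sum\rho_kg_k$. Each $g(e,\cdot)$ is smooth, and outside $E_0$ we have $R^*|g|<\infty$ and $R^*g=f$. After the replacement (2.1), $g$ is the profile of a weight with $E(f,w)\subset E_0$. □

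### 7.3 The lower bounds

Proof of Theorem 4.3. The maps $f\mapsto f(x_0+\rho\,\cdot)$ are isomorphisms of $C^s$. By Lemma 6.3 it is therefore enough to prove the following for rational $\alpha$ just below the right side of (4.1): *for some $\eta=\eta(d,\alpha)$ and every $M$, the set $X=X(\alpha,\eta,M)\cap C^s$ is nowhere dense in $C^s$.*

#### 7.3.1 The case $(d-1)/2\le s<d/2$

Let $0<\alpha<d-2s$, so that $\alpha<1$, and take $\eta=1/100$. For large $N$ put $m=\lceil N^\alpha\rceil$ and $Y=\{k/m:0\le k<m\}$. We first show that every $f\in X$ satisfies

$$\Bigl|\int f\phi_y\Bigr|\le CMN^{-d/2}\quad\text{for all but at most }m/4\text{ of the }y\in Y. \tag{7.1}$$

**Proof of (7.1).** Let $\lambda$ be the measure $|g|\,de\,dt$ restricted to $|t|\le2$. Since $\sum r_i^{d-1}\le1$, each hyperplane with $|t|\le2$ meets $K$ in area at least $a_0$. By (6.1), $\lambda$ has total mass at most $CM$. Hence (3.1) gives $\int f\phi_y=\int g\,R\phi_y$.

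Call $y$ *regular* if, for each $r\in[1/N,1]$, the balls $A_i$ meeting $B(p_y,2r)$ satisfy $\sum r_i^\alpha\le r^\alpha$. They then satisfy $\sum r_i^{d-1}\le r^{d-1}$ as well. A hyperplane within distance $r$ of $p_y$ cuts $B(p_y,2r)$ in a disc of radius at least $\sqrt3\,r$. It therefore meets $K\cap B(p_y,2r)$ in area at least $a_0r^{d-1}/2$. Now (6.1), together with the bound on total mass, gives

$$\lambda\{H:\operatorname{dist}(p_y,H)\le r\}\le CMr\qquad(r\ge1/N).$$

Summing Lemma 6.4 over dyadic values of the distance proves the inequality in (7.1) for regular $y$.

Suppose that regularity of $y$ fails at radius $r$. Let $r_y\in[1/N,1]$ be the largest of $r$ and the radii of the balls concerned. Those balls lie in $B(p_y,4r_y)$ and satisfy $\sum r_i^\alpha\ge r_y^\alpha$. Select disjoint balls $B(p_y,4r_y)$ whose triples cover all the irregular points. For these, $\sum r_y^\alpha\le\eta$. Each triple contains at most $24r_ym+1\le25r_y^\alpha m$ of the points $p_{y'}$ with $y'\in Y$. So there are at most $25\eta m=m/4$ irregular points, and (7.1) follows.

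**The perturbation.** The Rudin–Shapiro signs $\varepsilon_k=\pm1$ satisfy $|\sum_{k<m}\varepsilon_k\exp(ikt)|\le5\sqrt m$ for all real $t$ [21]. Call this trigonometric polynomial $P(t)$, and set

$$h_N=N^{-s}m^{-1/2}\operatorname{Re}\sum_{k<m}\varepsilon_k\phi_{k/m}=N^{-s}m^{-1/2}\operatorname{Re}\Bigl(\phi_0\,P\bigl(-\tfrac{N}{mx_d}\bigr)\Bigr).$$

Bernstein's inequality and (2.2) give $\|h_N\|_{C^s}\le C$. Integration by parts in $x_1$ gives $\int\phi_y\phi_{y'}=O(N^{-2})$. For $y\ne y'$, integration by parts in $x_d$ gives $\int\phi_y\overline{\phi_{y'}}=O((N|y-y'|)^{-2})$. Since $m/N\to0$, the diagonal term dominates, and for large $N$

$$\Bigl|\int h_N\phi_y\Bigr|\ge cN^{-s-\alpha/2}\qquad(y\in Y).$$

Let $f_0\in C^s$ and $\epsilon>0$. One of the two functions $f=f_0\pm\epsilon h_N$ satisfies $|\int f\phi_y|\ge c\epsilon N^{-s-\alpha/2}$ for at least half of the $y\in Y$. Because $s+\alpha/2<d/2$, for large $N$ this function violates (7.1), as does every function sufficiently near it. Thus $X$ is nowhere dense.

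#### 7.3.2 The case $0\le s<(d-1)/2$

Write $\alpha=d-\kappa$ with $s/(d+s)<\kappa<1$. This allows us to choose $\theta$ with

$$\frac s\kappa<\theta<\frac d{1-\kappa}. \tag{7.2}$$

Take $\eta=2^{-dj_0}$, with $j_0$ to be fixed below. Suppose that $X$ is dense in a ball $\mathcal B\subset C^s$ with center $f_0$. We shall encode the members of $X\cap\mathcal B$ by too few labels. All $o(\cdot)$ terms refer to $N\to\infty$ and are uniform over $X\cap\mathcal B$.

**Cutting out the wide slabs.** Let $J=\lceil\theta\log_2N\rceil$. For $f\in X\cap\mathcal B$ take $\mu$, $F$ and $U_j$ from Lemma 6.5, and put

$$\omega(x)=\min\Bigl\{1,\ 2^J\operatorname{dist}\Bigl(x,\bigcup_{j_0\le j\le J}U_j\Bigr)\Bigr\},$$

with $\omega=1$ if the union is empty. By part (ii) of that lemma, we can fix $j_0$, depending only on $d$ and $\kappa$, so that

$$|B_1\cap\{\omega<1\}|\le C\sum_{j\ge j_0}j^52^{-j\kappa}\le|B_1|/16. \tag{7.3}$$

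By part (ii) and (7.2), the number of possible functions $\omega$ is at most

$$\exp\bigl(CJ^62^{J(1-\kappa)}\bigr)=\exp\bigl(o(N^d)\bigr).$$

By parts (ii) and (iii), and again (7.2),

$$\int_{B_1}|f-F|\,\omega\le C\,(M+\|f\|_\infty)\sum_{j>J}j^62^{-j\kappa}=o(N^{-s}). \tag{7.4}$$

**Sampling the hyperplanes.** Fix $\psi\in C_c^\infty((0,1)^d)$ with $0\le\psi\le1$ and $\int\psi=1/2$. Let $\psi_q(x)=\psi(Nx-q)$, where $q\in\mathbb Z^d$ ranges over the indices of the grid cubes of side $1/N$ contained in $B_1$. Their number is $D\sim|B_1|N^d$. Define vectors in $\mathbb R^D$ by

$$T_\omega h=\Bigl(\int h\,\omega\psi_q\Bigr)_q,\qquad v_H=\bigl(R(\omega\psi_q)(H)\bigr)_q .$$

By Lemma 6.5(i), $T_\omega F=\int v_H\,d\mu(H)$. Also $\|v_H\|_1\le C$ and $\|v_H\|_\infty\le CN^{1-d}$, so $\|v_H\|_2^2\le CN^{1-d}$.

Maurey's lemma [1, Lemma 1] states that a point in the closed convex hull of vectors of Hilbert norm at most $L$ lies within $2L/\sqrt n$ of an average of $n$ of them. Apply it to the vectors $\pm CMv_H$ with $n=\lceil N^{1+2s}\log N\rceil$. The resulting average approximates $T_\omega F$ with $\ell^1$ error at most

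$$CM\sqrt{D\,N^{1-d}/n}=o(N^{-s}).$$

The functions $\omega\psi_q$ have Lipschitz constants bounded by a power of $N$, and hence so does the map $H\mapsto v_H$ into $\ell^1$. At a further cost $o(N^{-s})$, we may therefore take the $n$ hyperplanes from a fixed net with $N^{O(1)}$ points. For given $\omega$, the number of possible averages is then $\exp(O(n\log N))$. This is $\exp(o(N^d))$, because $1+2s<d$.

Label $f$ by its cutoff $\omega$ and its average. There are $\exp(o(N^d))$ labels. By (7.4), any two functions $f,f'$ with the same label satisfy

$$\|T_\omega(f-f')\|_1=o(N^{-s}). \tag{7.5}$$

**Counting.** By (2.2), there is an $\epsilon>0$, independent of $N$, such that

$$f_0+\epsilon N^{-s}\sum_q\sigma_q\psi_q\in\mathcal B\qquad\text{for all }\sigma\in\{-1,1\}^D.$$

Choose $f_\sigma\in X\cap\mathcal B$ within uniform distance $N^{-s-1}$ of this function. Some label is shared by $2^D\exp(-o(D))$ sign patterns. By Hoeffding's inequality, at most $2^D\exp(-D/8)$ patterns differ from a given one in fewer than $D/4$ places. For large $N$, therefore, two patterns $\sigma,\sigma'$ with the same label differ in at least $D/4$ places. By (7.3),

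$$\|T_\omega(f_\sigma-f_{\sigma'})\|_1\ge2\epsilon N^{-s}\Bigl(\frac D{8N^d}-\frac{|B_1|}{16}\Bigr)-2|B_1|N^{-s-1}\ge c\,\epsilon N^{-s}.$$

This contradicts (7.5), so $X$ is nowhere dense. □

## 8 Alternative representations

The theorems do not depend on the jump of the activation function. For an integer $k\ge1$ let $\vartheta_k(t)=t^k\vartheta(t)$. Define weights, profiles and exceptional sets as in Section 2, with $\vartheta_k$ in place of $\vartheta$, requiring the integral that defines the profile to converge absolutely for all $(e,t)$.

**Proposition 8.1** *Theorems 4.1–4.3 hold for the activation function $\vartheta_k$, with the same hypotheses and exponents.*

Proof. The profiles constructed in Sections 7.1 and 7.2 are smooth in $t$ and vanish near $-\infty$. By Taylor's formula they are the profiles, with respect to $\vartheta_k$, of $w(e,b)=\partial_t^{k+1}g(e,-b)/k!$. The proof of Theorem 4.3 uses only that profiles are Borel and continuous in $t$. This remains true by dominated convergence. □

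By contrast, the critical exponent for representation by a finite measure is $k+(d+1)/2$ [18], which grows with $k$.

In even dimensions, the main formula of [13] is interpreted by truncating the bias. The representation in Theorem 4.1 can likewise be written as an improper double integral, with the truncation made in the direction.

**Proposition 8.2** *For $f$ and $w$ as in Section 7.1, and almost every $x$,*

$$f(x)=\lim_{\delta\to0^+}\int_{\{\|e-e_0\|>\delta\}\times\mathbb R}w(e,b)\,\vartheta(e\cdot x+b)\,de\,db .$$

Proof. Only finitely many of the caps $U_k$ meet $\{\|e-e_0\|>\delta\}$. Hence $w$ is integrable over this region, and the double integral equals $\int_{\|e-e_0\|>\delta}g(e,e\cdot x)\,de$. For $x\notin E(f,w)$, dominated convergence gives the limit. □

## 9 Discussion

The exponents $(d+1)/2$, $d/2$ and $(d-1)/2$ mark three different failures. Below the first, an integrable weight need not exist. Below the second, even the iterated integral must in general fail somewhere. Below the third, it must in general fail on a set of dimension greater than $d-1/3$, although that set can always be given measure zero. The weights constructed here need not be integrable, so they do not yield the usual approximation rates for finite networks.

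For $0<s<(d-1)/2$ we have shown only that the least dimension for the typical $f\in C^s$ lies between $d-s/(d+s)$ and $d$. We expect the value to be $d$. The loss in Section 7.3.2 comes from recording the position of every slab in the cutoff $\omega$.

Two endpoints are also undecided. We do not know whether the exceptional set can be made empty for every $f\in C^{d/2}$. For even $d$, we do not know whether dimension $1$ suffices for every $f\in C^{(d-1)/2}$. Finally, all of these questions can be asked with the order of the two integrations reversed.
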